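# How Much Can the SVM Gain over Logit? Sharp Efficiency Bounds for Binary Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear support vector machine (SVM) and logistic regression both estimate the slope of a binary choice model up to scale when the covariates are elliptical and the outcomes are not severely imbalanced. We bound the ratio of their asymptotic variances for errors that are independent of the covariates and have a positive, bounded, continuous density. If the index is centered and unimodal, and the error is symmetric and unimodal with tails no heavier than logistic, then logit is strictly more efficient. This includes the probit model. If the covariates are normal, the index is centered and the error is symmetric, the SVM-to-logit variance ratio ranges exactly over $(\kappa,4)$, where $\kappa=0.8127\ldots$ is explicit. Examples show that logit's dominance can fail without ellipticity, centering or light tails. We also show that, as the mixture components separate in the design for which Chang, Park and Yan report an SVM advantage, the SVM becomes superefficient at the simulated slope and biased at neighboring slopes.

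## 1 Introduction

Chang, Park and Yan (2026), henceforth CPY, give the SVM an econometric interpretation. They prove that its separating hyperplane consistently estimates the slope of a binary choice model (BCM) under the conditions used to justify a misspecified logit, provided that the classes are not too imbalanced. Their simulations favor logit in some designs and the SVM in others, and they conclude that neither estimator dominates. This raises the question of whether consistency can be strengthened to an efficiency advantage, and how large that advantage can be.

We study this question for elliptical covariates, the leading case in which the linearity condition of CPY holds whatever the true slope is. The two asymptotic covariance matrices are then proportional. Their ratio $\rho$ is the number of observations that the SVM needs for each observation given to logit.

Our first result is that $\rho>1$ whenever the index is centered and unimodal and the error is symmetric and unimodal with tails no heavier than logistic. For logistic errors, the weak inequality reflects the efficiency of maximum likelihood. For other errors, including normal ones, neither estimator maximizes the true likelihood. We compare them by finding one quantity that bounds the SVM variance from below and the logit variance from above.

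Our second result allows any tails and any number of modes in the error, for normal covariates and a symmetric model. The values of $\rho$ then fill exactly the interval $(\kappa,4)$, where
$$
\kappa=\frac{a}{2\log(2\cosh a)-1}=0.8127\ldots,\qquad a=\frac{\pi}{2\sqrt3}. \tag{1}
$$
In this class the SVM saves less than 19 percent of the sample at best, and it may need almost four times as many observations.

We also explain the largest gains reported by CPY. In their mixture design, the SVM variance tends to zero as the components separate, so it falls below the Cramér–Rao bound of the correctly specified probit model. It does so because the SVM stops responding to small changes in the true slope.

Consistency up to scale goes back to Ruud (1983) and Li and Duan (1989), and the latter also study limiting covariances under elliptical designs. The SVM limit distribution is due to Koo, Lee, Kim and Park (2008) and is extended by CPY. The closest efficiency comparison is Lee and Wang (2015), building on Efron (1975). Their theory concerns normal classes with a common covariance, where logit is correctly specified, and they examine misspecification numerically. Rocha, Wang and Yu (2009) compare the two methods for variable selection. Taheri, Pedarsani and Thrampoulidis (2020) characterize convex estimators for a given link and normal covariates in proportional dimensions. We know of no earlier bounds for the two estimators that are uniform over error distributions. Our results are modeled on those of Hodges and Lehmann (1956) and Chernoff and Savage (1958) for rank tests.

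Section 2 sets up the comparison. Section 3 states the bounds, Section 4 gives the examples, and Section 5 concludes. All proofs are in the Appendix.

As for notation, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $[x]_+=\max\{x,0\}$. An integral written without a measure is a Lebesgue integral.

## 2 Preliminaries

### 2.1 Model and Estimators

We observe $n$ independent copies of $(Y,X)$, where
$$
Y=\operatorname{sgn}(V-U),\qquad V=\alpha_0+X'\beta_0,
$$
the dimension $m\ge2$ of $X$ is fixed, and $\beta_{0,m}\neq0$.

**Assumption 2.1.** $U$ is independent of $X$ and has median zero. Its distribution function $F$ has a bounded, continuous and everywhere positive density $g$.

**Assumption 2.2.** (a) $X$ is a nonsingular affine image of a spherically symmetric vector, and $\mathbb E\|X\|^2<\infty$. (b) The conditional density of $X_m$ given the other covariates is positive, continuous and uniformly bounded. (c) The density of $V$ is unimodal.

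Part (b) is a regularity condition of CPY, and part (c) follows from (a) when $m\ge3$. The assumption covers normal distributions, their finite scale mixtures, and $t$ distributions with finite variance.

The SVM and logit estimators minimize, respectively,
$$
\sum_{i=1}^n[1-Y_i(\alpha+X_i'\beta)]_++\lambda_n\|\beta\|^2
\quad\text{and}\quad
\sum_{i=1}^n\log\big(1+e^{-Y_i(\alpha+X_i'\beta)}\big),
$$
where $\lambda_n=o(\sqrt n)$. We call the SVM *nondegenerate* if $\mathbb E[1-Y(r+cV)]_+$ has a unique minimizer $(r,c)$ and $c>0$. This is equivalent to the non-severe imbalance condition of CPY, and it holds when $\mathbb P\{Y=1\}=1/2$ (their Lemmas 3.3 and 4.1).

We use Theorems 3.4 and 3.10 of CPY in the following form. Suppose that the SVM is nondegenerate, and write $w=r+cV$ and $\tilde X=(1,X')'$. Then the SVM estimator is $\sqrt n$-consistent for the coefficients of $w$ and asymptotically linear. Its covariance is the sandwich with Hessian $\mathbb E\,\delta(1-Yw)\tilde X\tilde X'$, where $\delta$ is the Dirac function, and score variance $\mathbb E\,1\{Yw<1\}\tilde X\tilde X'$. For these facts, ellipticity and unimodality may be replaced by linearity of $\mathbb E(X|V)$.

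Our two main theorems also use the symmetry condition of Corollary 3.5 in CPY, which implies nondegeneracy.

**Assumption 2.3.** $\mathbb EV=0$ and $g$ is even.

### 2.2 Relative Efficiency

The limit distributions are affine equivariant. We may therefore take $X=(W',Z)'$ to be spherical, with $V=\alpha_0+Z$. Let $f$ be the density of $Z$, and put
$$
\Pi(z)=F(\alpha_0+z),\qquad k(z)=f(z)\,\mathbb E(W_1^2\mid Z=z).
$$
For either estimator, let $\tilde\beta=\hat\beta_{-m}/\hat\beta_m$, whose target is zero in these coordinates.

Write the limiting SVM and logit indices as $\alpha_S+c_SZ$ and $\alpha_L+c_LZ$. Let $z_\pm$ solve $\alpha_S+c_Sz_\pm=\pm1$, and let $T(z)=\tanh((\alpha_L+c_Lz)/2)$. Define
$$
\begin{aligned}
N&=\int_{-\infty}^{z_+}k\Pi+\int_{z_-}^\infty k(1-\Pi), &
H&=k(z_+)\Pi(z_+)+k(z_-)(1-\Pi(z_-)),\\
B&=\int k\big[\Pi(1-T)^2+(1-\Pi)(1+T)^2\big], &
D&=\int kT'.
\end{aligned}
$$

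**Lemma 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let the SVM be nondegenerate. Then $\sqrt n\tilde\beta$ has limit $\mathbb N(0,\sigma_S^2I)$ for the SVM and $\mathbb N(0,\sigma_L^2I)$ for logit, where*
$$
\sigma_S^2=N/H^2,\qquad \sigma_L^2=B/D^2. \tag{2}
$$
*Moreover,*
$$
k(z)=\int_z^\infty xf(x)\,dx,\qquad
H=\int_{-\infty}^{z_+}k\Pi'+\int_{z_-}^\infty k\Pi',\qquad D=2\int k\Pi'. \tag{3}
$$

We set $\rho=\sigma_S^2/\sigma_L^2=ND^2/(BH^2)$. By the delta method, the same ratio applies to any smooth normalization of the slope. Note that (3) gives $H\le D$.

## 3 Efficiency Bounds for SVM Estimator

### 3.1 Dominance of Logit

**Assumption 3.1.** $g$ is maximized at zero, and $u^{-1}\log\{F(u)/(1-F(u))\}$ is nondecreasing on $(0,\infty)$.

The second condition is what we mean by tails no heavier than logistic. It holds if the log odds are convex on $(0,\infty)$, which is the tail ordering of van Zwet (1964). Normal errors qualify, since the classical identity
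$$
\Phi(u)\Phi(-u)=\frac1\pi\int_0^1\frac{e^{-u^2(1+x^2)/2}}{1+x^2}\,dx
$$
shows that $\phi/\{\Phi(1-\Phi)\}$ increases on $(0,\infty)$.

**Theorem 3.1.** *Under Assumptions 2.1–2.3 and 3.1,*
$$
\sigma_L^2\;\le\;\frac1{4g(0)\,\mathbb E[W_1^2g(V)]}\;<\;\sigma_S^2 .
$$
*Hence $\rho>1$. The constant $1$ cannot be raised, even for normal covariates and normal errors.*

In a balanced probit model, the SVM is thus less efficient than the misspecified logit at every signal strength and for every design satisfying Assumption 2.2.

### 3.2 Exact Range for Normal Covariates

**Theorem 3.2.** *Fix a nonsingular normal distribution for $X$ and an index with $\mathbb EV=0$. As $F$ ranges over the symmetric distributions satisfying Assumption 2.1, the set of values of $\rho$ is exactly $(\kappa,4)$, with $\kappa$ given by (1).*

Both endpoints are approached by errors concentrated near two points $\pm b$. Choices are then nearly coin tosses for $|V|<b$ and nearly deterministic elsewhere. The SVM does best when this band is narrow and its margin lies just outside the band. It does worst when the band is wide and the margin lies just inside.

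A weaker lower bound, which we do not claim to be sharp, holds without symmetry.

**Proposition 3.3.** *If $X$ is nonsingular normal, Assumption 2.1 holds and the SVM is nondegenerate, then $\rho>1/4$.*

## 4 Designs Favoring SVM

### 4.1 Superefficiency under Mixture Covariates

Consider the model
$$
Y=\operatorname{sgn}(\alpha_0+\beta_1X_1+X_2-U). \tag{4}
$$
Here $X_1,X_2,U$ are independent, $X_1$ and $U$ are standard normal, and $X_2$ is the mixture $\frac12\mathbb N(-\mu,1)+\frac12\mathbb N(\mu,1)$ scaled to unit variance. Table 2 of CPY uses (4) with $\alpha_0=1/2$ and $\beta_1=0$.

**Theorem 4.1.** *Fix $|\alpha_0|<1$ in (4).*

*(a) At $\beta_1=0$, the SVM is nondegenerate for all large $\mu$, and both $\sigma_S^2$ and $\rho$ are $O(\mu^{-2})$. The Cramér–Rao bound for the slope ratio is at least $\pi/2$ for every $\mu$.*

*(b) For each such $\mu$ and each $h\in\mathbb R$, under $\beta_1=h/\sqrt n$ the SVM satisfies*
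$$
\sqrt n(\tilde\beta-\beta_1)\to_d\mathbb N\big(-(1-\zeta)h,\ \sigma_S^2\big),
$$
*where $\zeta$ does not depend on $h$ and $|\zeta|\le\sigma_S\sqrt{2/\pi}=O(1/\mu)$.*

As $\mu\to\infty$, the second moment of this limit tends to $h^2$, which is the local risk of always reporting zero.

The effect is visible in the numbers of CPY. For $n=2000$, the Cramér–Rao bound corresponds to a standard error of at least $0.028$. Their SVM root mean squared errors are $0.0209$ at $\mu=3$ and $0.0161$ at $\mu=4$.

In a probit model covered by Lemma 2.1, the corresponding factor $\zeta$ equals one for both estimators, as shown at the end of the proof. The local bias is therefore absent under ellipticity.

### 4.2 Heavy Tails and Imbalance

Theorem 4.1 with $\alpha_0=0$ shows that linearity of $\mathbb E(X|V)$ cannot replace Assumption 2.2 in Theorem 3.1. The tail and centering conditions cannot be dropped either.

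**Proposition 4.2.** *Among models satisfying Assumptions 2.1 and 2.2, with $X$ a scale mixture of two normal distributions:*

*(a) there are models satisfying Assumption 2.3 with $\rho$ arbitrarily close to zero;*

*(b) there are probit models with $\mathbb EV\ne0$, a nondegenerate SVM and $\rho<0.94$.*

Part (a) also shows that the lower bounds of Section 3.2 do not extend to all elliptical designs.

## 5 Conclusion

In symmetric models, there is limited room to strengthen the consistency theorem of CPY into an efficiency advantage. There is no gain with elliptical covariates, a unimodal index and light-tailed unimodal errors. With normal covariates, the supremum of the sample saving is exactly $1-\kappa$. Large gains exist in other designs, but those in the mixture design of CPY come with a bias at neighboring slopes. Our results do not cover class weights, kernels or growing dimension, and the sharp constant for normal covariates without symmetry remains open.

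## Appendix

### A Proofs of Lemma 2.1 and Proposition 3.3

*Proof of Lemma 2.1.* The population logit loss is strictly convex and coercive, since $0<\Pi<1$. As $\mathbb E(W|Z)=0$, its minimizer among indices $\alpha+cZ$ satisfies all the first-order conditions. Asymptotic normality follows from Theorem 5.23 of van der Vaart (1998).

For smooth $h$ of compact support, differentiate $\mathbb E\,W_1h(Z)$ along rotations of the $(W_1,Z)$ plane. This gives $\mathbb E\,W_1^2h'(Z)=\mathbb E\,Zh(Z)$, that is, $k'=-zf$. The logit first-order condition and integration by parts now give
$$
D=\mathbb E\,ZT(Z)=\mathbb E\,ZY=2\int k\Pi'>0,
$$
so $c_L>0$. The SVM first-order condition for the coefficient of $Z$ is
$$
\int_{-\infty}^{z_+}zf\Pi=\int_{z_-}^\infty zf(1-\Pi).
$$
Integrating both sides by parts gives the formula for $H$ in (3).

For both estimators, the Hessian and the score variance have no cross terms between $W$ and $(1,Z)$. Their $W$ blocks are $(H/c_S)I$ and $NI$ for the SVM, and $(D/(2c_L))I$ and $(B/4)I$ for logit. Dividing by the coefficient of $Z$ yields (2). ∎

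*Proof of Proposition 3.3.* Rescale so that $Z$ is standard normal, in which case $k=f$. The SVM first-order conditions give $\mathbb E\,Yw1\{Yw<1\}=0$. Hence $N=\mathbb P\{Yw<1\}=\mathbb E[1-Yw]_+$.

Let $A=(1-YT(Z))/2\in(0,1)$. The logit first-order conditions give $\mathbb E\,AYw=0$. Therefore
$$
N\ge\mathbb E\,A(1-Yw)=\mathbb EA>\mathbb EA^2=B/4 .
$$
Since $D\ge H$, the result follows. ∎

### B Reduction under Symmetry

Under Assumption 2.3, uniqueness of the minimizers gives $z_\pm=\pm t$ and $T(u)=\tanh(su)$ for some $t,s>0$. From now on, in symmetric models, we halve $N,H,B,D$ and normalize $k(0)=1$. Neither operation changes $\rho$.

Let $\omega=-dk$, which is the probability measure on $(0,\infty)$ with density proportional to $uf(u)$. Put $M=2F-1$ and $S=1-T$. Then
$$
\begin{aligned}
N&=\int_{-\infty}^tkF=\int_0^tk+\int_t^\infty k(1-F), &
H&=k(t)F(t)=\int_{-\infty}^tkg,\\
B&=\int_0^\infty k(1-2MT+T^2), &
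D&=\int_0^\infty kT'=\int_{-\infty}^\infty kg.
\end{aligned} \tag{5}
$$
The SVM first-order condition is $\int_{-\infty}^tufF=0$, or equivalently $\int_0^tF\,d\omega=\int(1-F)\,d\omega$. Together with the logit condition, it gives
$$
D=\int T\,d\omega=\int M\,d\omega=\int_t^\infty F\,d\omega. \tag{6}
$$

We may also rescale $X$ and $U$ together so that $s=1$. We call this the *logit scale*. On that scale,
$$
\int_0^\infty uS=\frac{\pi^2}{24}=\frac{a^2}2,\qquad
\int_0^rS^2=2r-\tanh r-2\log\cosh r,\qquad \int_0^\infty S^2=2\log2-1 .
$$

We use three elementary facts.

**Chebyshev's integral inequality.** Two monotone functions of one random variable have nonnegative covariance if they move in the same direction.

**Single crossing.** If $h\ge0$ before $u_0$, $h\le0$ after $u_0$, and $v$ is nonincreasing, then $\int vh\ge v(u_0)\int h$.

**Approximation.** Let $F:(0,\infty)\to[1/2,1]$ be nondecreasing and not identically $1/2$ or $1$. Then (6) determines $D$, $s$ and $t$ uniquely. The expressions for $N$, $B$ and $H=k(t)F(t)$ in (5) then define $\rho(F)$.

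Suppose that $F_j\to F$ at continuity points and that $F$ is continuous at $t$. The equations for $s$ and $t$ are strictly monotone, so $s_j\to s$ and $t_j\to t$. Dominated convergence then gives $\rho(F_j)\to\rho(F)$.

Every such $F$ is a limit of symmetric distributions satisfying Assumption 2.1. To obtain them, place any missing mass at $\pm j$ and convolve with $\mathbb N(0,j^{-2})$.

### C Proof of Theorem 3.1

Work on the logit scale and let $\gamma=2g(0)$. In the notation of (5), the two inequalities to be shown are $N/H^2>1/(\gamma D)$ and $\gamma B\le D$.

**Lower bound for the SVM.** Let $K(z)=D^{-1}\int_{-\infty}^zkg$, a symmetric distribution function. The ratio $K(z)/F(z)$ is the $g$-weighted average of $k/D$ over $(-\infty,z]$. It is nondecreasing for $z\le0$, because $k$ is, and it equals one at zero. Thus $F\ge K$ on $(-\infty,0]$.

Since $F-K$ is odd and $kg$ is even,
$$
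\int_{-\infty}^t(F-K)kg=\int_{-\infty}^{-t}(F-K)kg\ge0 .
$$
Also $g\le\gamma/2$, strictly on a subset of $(-\infty,t)$ of positive measure. Hence
$$
\frac\gamma2N>\int_{-\infty}^tFkg\ge\int_{-\infty}^tKkg=\frac{DK(t)^2}2=\frac{H^2}{2D}.
$$

**Upper bound for logit.** Put $\varepsilon=1-\gamma$. Since $1-2MT+T^2=T'+2T(T-M)$ and $k(u)=\omega(u,\infty)$,
$$
D-\gamma B=\int\Psi\,d\omega,\qquad \Psi(r)=\varepsilon T(r)-2\gamma\int_0^rT(T-M).
$$
We show that $\Psi\ge0$.

By Assumption 3.1, $u^{-1}\operatorname{artanh}M(u)$ is nondecreasing with limit $\gamma$ at zero, and $M'\le\gamma$. So
$$
\tanh(\gamma u)\le M(u)\le\min\{\gamma u,1\}. \tag{7}
$$
If $\gamma\ge1$, then $M\ge T$, and (6) forces $M=T$. In that case $\gamma=1$ and $\Psi=0$. Suppose then that $\gamma<1$.

The function $u(T-\min\{\gamma u,1\})$ is first positive and then negative, and its integral is $1/(6\gamma^2)-\pi^2/24$. By (6) and (7), its integral against $f$ is nonpositive. As $f$ is positive and nonincreasing, single crossing gives
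$$
\gamma\ge2/\pi .
$$

By Assumption 3.1 and (6), there is a finite $u_0$ with $M\le T$ before $u_0$ and $M\ge T$ after it. The function $\Psi$ is nondecreasing beyond $u_0$, so it suffices to consider $r\le u_0$. We derive two bounds for such $r$.

First, single crossing and (6) give $\int_0^\infty u(T-M)\le0$. Using $T\le u$ and $M-T\le S\le2e^{-2u}$, we get
$$
\int_0^rT(T-M)\le\int_0^{u_0}u(T-M)\le\int_{u_0}^\infty u(M-T)\le\big(r+\tfrac12\big)e^{-2r}.
$$
Therefore
$$
\Psi(r)\ge\varepsilon T(r)-\gamma(2r+1)e^{-2r}. \tag{8}
$$

Second, let $\Delta(u)=\tanh u-\tanh(\gamma u)$. Then $T-M\le\Delta$ by (7), and direct calculation gives $\varepsilon T'-2\gamma T\Delta=\Delta'-\gamma\Delta^2$. Hence
$$
\Psi(r)\ge\Delta(r)-\gamma\int_0^r\Delta^2
\ge\varepsilon rT'(r)-\gamma\varepsilon^2\int_0^ru^2\operatorname{sech}^4(\gamma u)\,du, \tag{9}
$$
where the last step applies the mean value theorem to $\Delta$.

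There are three cases.

1. Suppose $r\le1$. Then $T'(r)>0.41$, and the last term of (9) is at most $\varepsilon r/3$. So $\Psi(r)\ge0$.

2. Suppose $r>1$ and $\varepsilon/\gamma\ge1.3\,rT'(r)$. We have $T'(r)=e^{-2r}(1+T(r))^2$ and $T(r)(1+T(r))^2>2.36$. Hence $\varepsilon T(r)\ge3\gamma re^{-2r}$, and (8) gives $\Psi(r)\ge0$.

3. Suppose $r>1$ and $\varepsilon/\gamma<1.3\,rT'(r)$. Since $x\operatorname{sech}^2x\le1/2$ and $\int_0^\infty x\operatorname{sech}^2x\,dx=\log2$, we have $\int_0^\infty x^2\operatorname{sech}^4x\,dx<0.35$. The last term of (9) is then at most
$$
0.35\,\varepsilon^2/\gamma^2\le0.35\cdot1.3\cdot\tfrac\pi2\,\varepsilon rT'(r)<\varepsilon rT'(r),
$$
so again $\Psi(r)\ge0$.

**Sharpness.** Let $Z$ be standard normal, and let $U$ be normal with variance tending to infinity. Then $D\to0$, so (6) gives $s\to0$ and $t\to\infty$. Thus $N/B\to1$. Also $H\ge k(t)/2$ and
$$
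0\le D-H=\int_t^\infty kg\le g(0)k(t)\sqrt{\pi/2}.
$$
Since $g(0)\to0$, we get $D/H\to1$ and $\rho\to1$. ∎

### D Proof of Theorem 3.2

In Steps 1–4 we use the logit scale, on which $k(u)=e^{-pu^2/2}$ for some $p>0$. Note that $k$ is proportional to $f$.

**Step 1: $t\le a$.** By (6), $D\le k(t)$, so $\omega(0,t]\le1-D=\int S\,d\omega$. The function $u(1\{u\le a\}-S)$ has integral zero and changes sign once, from positive to negative. Single crossing gives $\int S\,d\omega\le\omega(0,a]$. Hence $t\le a$.

**Step 2: $\rho>\kappa$ when $t<1/3$.** For real $z$, the function $S(z)^2+2zS(z)$ has derivative $2S\{T^2-z(1+T)\}$, which has the sign of $-z$. The function is therefore at most one. Put $z=YZ$ and use the logit condition $\mathbb E\,YZS(YZ)=0$. This gives $\mathbb E(Y-T(Z))^2\le1$, that is,
$$
B\le\int_0^\infty k .
$$

Let $\tau=t\sqrt p$ and $y=e^{\tau^2/2}=1/k(t)$. Chebyshev's inequality in (6) gives $D\ge k(t)(1+D)/2$, or $1/D\le2y-1$.

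Next, $e^{-\pi u^2/4}-\operatorname{sech}^2u$ has integral zero on $(0,\infty)$. It is first positive and then negative, because $u^{-2}\log\cosh u$ decreases from $1/2$ to $0$. Single crossing gives
$$
D\le\int_0^\infty ke^{-\pi u^2/4}=(1+2p/\pi)^{-1/2}.
$$
Since $p>9\tau^2$, we obtain
$$
(2y-1)^2\ge D^{-2}>1+18\tau^2/\pi. \tag{10}
$$
It follows that $y(y-1)/\log y>9/\pi>2.86$. The left side increases in $y$ and is below $2.52$ at $\tau=1.1$. Thus $\tau>1.1$, and (10) gives $D<0.36$.

Apply Chebyshev's inequality to $u$ and $F(u)$, with weight $k$ on $(t,\infty)$. By (6), this gives $\int_t^\infty kF\le Dy\int_t^\infty k$. Hence
$$
1-\frac N{\int_0^\infty k}=\frac{\int_t^\infty kF}{\int_0^\infty k}\le D\cdot2\Phi(-\tau)e^{\tau^2/2}<0.36\cdot0.5,
$$
because $2\Phi(-\tau)e^{\tau^2/2}$ is decreasing and is below $0.5$ at $\tau=1.1$. So $\rho\ge N/B>0.82>\kappa$.

**Step 3: $\rho>\kappa$ when $1/3\le t\le a$.** Let $R$ have distribution $\omega$ and be independent of $U$. By (5), $N\ge tH$ and $2(D-H)=\mathbb P\{t<|U|<R\}$. Therefore
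$$
\rho B=N\Big(1+\frac{D-H}H\Big)^2\ge N+t\,\mathbb P\{t<|U|<R\}. \tag{11}
$$

We attach multipliers $\nu$ and $\xi$ to the two first-order conditions, $\int_{-\infty}^tukF=0$ and $\int_0^\infty uk(M-T)=0$. With $\ell(u)=(1-\nu u)1\{u<t\}$, this gives
$$
N-\kappa B=\int_0^\infty k\,[MI_0+(1-M)I_1],
$$
where
$$
I_0=\ell-S(\kappa S-\xi u),\qquad
I_1=\tfrac12\ell+\tfrac12(1+\nu u)-\kappa(1+T^2)-\xi uT .
$$
Now $k(u)=\mathbb P\{R>u\}$ and $1-M(u)=\mathbb P\{|U|>u\}$. So (11) implies
$$
(\rho-\kappa)B\ge\mathbb E\,G(\min\{|U|,R\},R),\qquad
G(b,r)=\int_0^bI_1+\int_b^rI_0+t\,1\{t<b<r\}.
$$
We choose the multipliers so that $G\ge0$ for all $0\le b\le r$.

Let $q(t)=\int_0^t\ell=t-\nu t^2/2$, and define
$$
\begin{aligned}
\Gamma&=\int_0^\infty S[\kappa S-\xi u]_+,\\
\Omega&=\int_0^\infty[2\kappa T-(\nu-\xi)u]_+,\\
\Xi&=\int_0^\infty\big[\kappa(1+T^2)+\xi uT-\tfrac12(1+\nu u)\big]_+ .
\end{aligned}
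$$
These three numbers depend only on $(\nu,\xi)$, and not on the model. The choices in the following table ensure that
$$
q(t)\ge\max\{\Gamma+\Omega,\ 2\Xi\}. \tag{12}
$$

| Range of $t$ | $\nu$ | $\xi$ | $q(t)$ at least | $\Gamma+\Omega$ | $2\Xi$ |
|---|---|---|---|---|---|
| $[1/3,\,0.4]$ | $11/4$ | $0.8$ | $0.180$ | $<0.175$ | $<0.13$ |
| $[0.4,\,0.6]$ | $2$ | $1/3$ | $0.240$ | $<0.233$ | $<0.22$ |
| $[0.6,\,0.8]$ | $10/7$ | $0$ | $0.342$ | $<0.335$ | $<0.32$ |
| $[0.8,\,a]$ | $2\kappa T(a)/a-0.11$ | $-0.11$ | $q(a)=0.4217\ldots$ | $=q(a)$ | $<0.41$ |

Since $q$ is concave, its bounds need checking only at the endpoints. In the last row, $\nu=1.1798\ldots$ and $q(0.8)=0.4224\ldots$.

The seven strict bounds are numerical evaluations of the explicit integrals above. To two decimals, and in the order of the rows, the integrands are positive on the following sets.

- For $\Gamma$: $(0,0.53)$; $(0,0.81)$; $(0,\infty)$; $(0,\infty)$.
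- For $\Omega$: empty; empty; $(0,0.65)$; $(0,a)$.
- For $\Xi$: $(0,0.41)\cup(0.83,1.51)$; $(0,1.25)$; $(0,1.26)$; $(0,1.37)$.

The equality in the last row is exact. There,
$$
\Gamma=\kappa(2\log2-1)-\xi a^2/2,\qquad \Omega=2\kappa\log\cosh a-(\nu-\xi)a^2/2,
$$
and their sum is $a-\nu a^2/2$ by (1).

We now check $G\ge0$, using (12) and the identity $I_0-I_1=2\kappa T-(\nu-\xi)u$ on $(0,t)$.

1. If $b\le t\le r$, then $G\ge q(t)-\Gamma-\Omega\ge0$.

2. If $t<b=r$, then $G=\int_0^bI_1\ge q(t)/2-\Xi\ge0$.

3. If $t<b<r$, then $\int_0^bI_1\ge0$ as in case 2. So $G\ge t-\Gamma\ge t-q(t)\ge0$.

4. If $r<t$, then $G\ge\int_0^rJ$, where $J=\min\{I_0,I_1\}$. On $(0,t)\subset(0,a)$ we have $T'>0.48$, $uT<1$ and $uT'\le T$. As $\xi\ge-0.11$,
$$
I_1'\le-T(2\kappa T'-0.22)<0,\qquad
I_0''=-2T'\{\kappa(T'+2ST)+\xi(1-uT)\}<0 .
$$
Both $I_0$ and $I_1$ start at $1-\kappa>0$. So $J$ changes sign at most once on $(0,t)$, from positive to negative. Since $\int_0^tJ\ge q(t)-\Gamma-\Omega\ge0$, all its partial integrals are nonnegative.

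Finally, $G>0$ when $r$ is small, and small values of $R$ have positive probability. Hence $\rho>\kappa$.

**Step 4: $\rho<4$.** Let $x=F(t)$, $N_1=\int_0^tk$ and $N_2=N-N_1>0$. Since $D\le k(t)$, we have $\rho\le N/(x^2B)$. Moreover,
$$
B\ge\int_0^\infty k(1-M^2)\ge4x(1-x)N_1+2N_2 .
$$
If $1/2\le x\le0.9$, then $16x^3(1-x)\ge1$, and so $4x^2B>N$.

If $x>0.9$, use Chebyshev's inequality on $(0,a)$ and Step 1 to get
$$
B\ge\int_0^akS^2\ge\frac{N_1}a\int_0^aS^2\ge0.4\,N_1,
$$
where $\int_0^aS^2=0.364\ldots$ and $a=0.906\ldots$. Together with $N_2\le B/2$, this gives $N\le3B<4x^2B$.

**Step 5: every value in $(\kappa,4)$ occurs.** Now scale $Z$ to be standard normal. By the approximation argument in Appendix B, we may use step functions $F$ that are continuous at $t$.

For the lower endpoint, let $F=1/2$ on $(0,b)$ and $F=1-\epsilon$ on $[b,\infty)$. The SVM condition gives $t>b$, with $t\to b$ as $\epsilon\to0$. Also $D=H$. Letting $\epsilon\to0$ and changing variables to the logit scale, we find that $\rho$ tends to
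$$
\frac{\int_0^{sb}k_s}{\int_0^{sb}k_s(1+T^2)+\int_{sb}^\infty k_sS^2},\qquad k_s(u)=e^{-u^2/(2s^2)},
$$
where $\int_0^{sb}uk_s=\int_0^\infty uk_sS$. As $b\to0$ we have $D\to1$. So $s\to\infty$, and therefore $sb\to a$. The displayed ratio tends to $a/(2\log2-1+2\log\cosh a)=\kappa$.

For the upper endpoint, let $F=1/2+\epsilon$ on $(0,b)$ and $F=1$ on $[b,\infty)$. Now $t<b$. As $\epsilon\to0$, we have $t\to b$, $D/H\to2$ and $N\to\int_0^bk$. The bound $B\le\int_0^\infty k$ from Step 2 holds for every $t$. Hence $\liminf\rho\ge4\,\mathbb P\{|Z|<b\}$, which tends to $4$ as $b\to\infty$.

Along mixtures of two admissible error distributions, $\rho$ is continuous. It therefore takes every intermediate value. ∎

### E Proofs for Section 4

We use a standard fact about convex functions. If they converge pointwise on an open convex set to a finite function with a unique minimizer there, then their minimizers eventually exist and converge to it.

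*Proof of Theorem 4.1.* (a) Let $W=X_1$, $Z=X_2$ and $\epsilon=(1+\mu^2)^{-1/2}$. The two components of $Z$ have means $\pm\sqrt{1-\epsilon^2}$ and standard deviation $\epsilon$. The derivation of (2) applies with $k=f$.

As $\epsilon\to0$, the hinge risk of $\alpha+cZ$ converges to the risk under $Z=\pm1$. Since $0<\Pi(-1)<1/2<\Pi(1)<1$, the latter has the unique minimizer $(0,1)$. So the SVM is eventually nondegenerate, and $z_\pm\to\pm1$.

Let $\psi=1\{Y=1,Z<z_+\}-1\{Y=-1,Z>z_-\}$. The conditions $\mathbb E\psi=\mathbb E\psi Z=0$ force the mean of $\psi$ within each component to tend to zero. For the upper component this reads
$$
\Pi(1)\Phi(x_\epsilon)\to1-\Pi(1),\qquad x_\epsilon=(z_+-\sqrt{1-\epsilon^2})/\epsilon .
$$
Thus $x_\epsilon$ has a finite limit. Since $H\ge\Pi(z_+)\phi(x_\epsilon)/(2\epsilon)$ and $N\le1$, we obtain $\sigma_S^2=O(\epsilon^2)$.

The logit coefficients converge to those that fit $\Pi(\pm1)$ exactly, and this fit has a positive slope. So $\sigma_L^2$ has a finite positive limit, and $\rho=O(\epsilon^2)$.

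The probit score for $\beta_1$ is
$$
\Lambda=W\,\Pi'(Z)\,\frac{1\{Y=1\}-\Pi(Z)}{\Pi(Z)(1-\Pi(Z))}.
$$
It is orthogonal to the scores for the other coefficients. Its variance is at most $\max\phi^2/\{\Phi(1-\Phi)\}=2/\pi$, which gives the Cramér–Rao bound.

(b) At $\beta_1=0$, the SVM ratio has influence function $W\psi/H$. The probit model is locally asymptotically normal. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), $\sqrt n\tilde\beta\to_d\mathbb N(\zeta h,\sigma_S^2)$ under $\beta_1=h/\sqrt n$, where
$$
\zeta=\frac{\mathbb E\,W\psi\Lambda}H=\frac1H\Big(\int_{-\infty}^{z_+}k\Pi'+\int_{z_-}^\infty k\Pi'\Big).
$$
The Cauchy–Schwarz inequality gives $|\zeta|\le\sigma_S\sqrt{2/\pi}$.

For logit, the same calculation gives the factor $2\int k\Pi'/D$. Under ellipticity, both factors equal one by (3). ∎

*Proof of Proposition 4.2.* A normal component of variance $\sigma^2$ contributes $\sigma^2$ times its weighted density to $k$. So any positive combination of two centered Gaussian curves is proportional to the function $k$ of some scale mixture.

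(a) For $0<\epsilon<1/3$ and $d>0$, take
$$
k(u)=\big(1-\tfrac32\epsilon\big)e^{-u^2/2}+\tfrac32\epsilon\,e^{-u^2/(2d^2)},\qquad F=1-\epsilon\ \text{ on }(0,\infty).
$$
Then $D=H$ and $\omega(0,t]=\epsilon/(1-\epsilon)<\frac32\epsilon$. Consequently, as $d\to0$, we have $t\to0$ and $\limsup N\le\epsilon\sqrt{\pi/2}$.

The logit condition is $\int(1-\tanh su)\,d\omega=2\epsilon$. The narrow component contributes at most $\frac32\epsilon$ to this integral, and the wide one at most $\pi^2/(24s^2)$. Hence $s<\epsilon^{-1/2}$, and
$$
B\ge\int_0^{\sqrt\epsilon}k\,(1-\tanh su)^2\ge C\sqrt\epsilon
$$
for an absolute constant $C>0$. Thus $\limsup_{d\to0}\rho=O(\sqrt\epsilon)$. The approximation argument in Appendix B replaces $F$ by an admissible distribution.

(b) Let $U$ be standard normal. Choose $\alpha_0=-j$ and the scale mixture so that $V$ has density proportional to
$$
f_j(v)=e^{-(v+j)^2/(2j^4)}+e^{j^{3/2}}\phi(v+j).
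$$
We express all indices in terms of $v$. Up to a constant factor,
$$
k_j(v)=e^{-(v+j)^2/(2j^4)}+j^{-4}e^{j^{3/2}}\phi(v+j).
$$
In each formula, the first term is at most one and tends to one pointwise. The second term contributes $o(1)$ to the integral of any function that is $O(e^{-v^2/2})$.

For $c>0$, the hinge risk weighted by $f_j$ therefore converges to
$$
\int\big\{\Phi(v)[1-\alpha-cv]_++\Phi(-v)[1+\alpha+cv]_+\big\}\,dv .
$$
This function has a positive definite Hessian on $\{c>0\}$. It is stationary at $(0,1/t)$, where $t\approx0.840$ solves
$$
2\int_{-\infty}^tv\Phi(v)\,dv=(t^2-1)\Phi(t)+t\phi(t)=0 .
$$
So the SVM is eventually nondegenerate. With the definitions of Section 2.2,
$$
N\to2\{t\Phi(t)+\phi(t)\},\qquad H\to2\Phi(t),\qquad D\to2 .
$$

The logit condition for the intercept is $\int f_j(1+T)/2=\int f_j\Phi$, and the right side is $O(j^2)$. If the logit coefficients were bounded along a subsequence, the left side would be at least $e^{j^{3/2}-O(j)}$. So their norm diverges.

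Every subsequence then has a further subsequence along which $T(v)$ tends to $1$ or $-1$ for all but at most one $v$. By Fatou's lemma,
$$
\liminf B\ge4\int\Phi(-|v|)\,dv=8\phi(0).
$$
It follows that
$$
\limsup_{j\to\infty}\rho\le\frac{t\Phi(t)+\phi(t)}{4\phi(0)\Phi(t)^2}=0.933\ldots<0.94 .
$$
∎
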